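# A SHORT PROOF OF SECOND ORDER CONVERSE DUALITY FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Agarwal [J. Nonlinear Sci. Appl. 3 (2010)] obtained converse duality theorems for four second order duals of a cone constrained program by analysing four Fritz John systems. We prove all four theorems without Fritz John conditions, under the same or weaker nondegeneracy hypotheses and with no more smoothness than the original proofs use. The constrained vector of the dual is taken as a variable. One lemma, proved by moving along a line segment, then serves all four duals.

*2020 Mathematics Subject Classification.* 90C30; 90C46.

*Key words and phrases.* Second order duality; converse duality; cone constraints; change of variables.

## 1. Introduction

Chandra and Abha [4] studied four first order duals of the following program, in which $C_1$ and $C_2$ are closed convex cones and a star denotes the polar.

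**Problem (P)**

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\in C_2^*,\quad x\in C_1 .$$

Converse theorems for those duals are due to Yang, Yang and Teo [11], with corrections by Ahmad and Husain [2]. Yang, Yang, Teo and Hou [12] introduced four second order duals and proved weak and strong duality for them. To write these duals together, put

$$L=f(u)+y^tg(u),\qquad A=\nabla^2f(u),\qquad B=\nabla^2y^tg(u),\qquad H=A+B,$$

$$q=\nabla L+Hp,\qquad \Phi=L-\tfrac12p^tHp-u^tq,$$

where $\nabla$ acts on $u$, and let

$$G_1=0,\qquad G_2=y^tg(u)-\tfrac12p^tBp-u^tq,\qquad G_3=y^tg(u)-\tfrac12p^tBp,\qquad G_4=-u^tq .$$

For $k=1,2,3,4$, the $k$th dual is the following problem in $(u,y,p)$.

**Problem (ND$k$)**

$$\text{Maximize } \Phi-G_k\quad\text{subject to}\quad -q\in C_1^*,\quad y\in C_2,\quad G_k\ge0 .$$

Ahmad and Agarwal [1] proved a converse theorem for each (ND$k$). In each case they write down the Fritz John conditions over cones [3], exclude the degenerate multipliers and solve for the remaining ones. This approach to converse duality goes back to Craven and Mond [5]. Tang, Yan and Yang [10] later treated multiobjective versions and discussed deficiencies in [1]. We have not been able to consult the text of [10], and we claim no priority for our observations on the hypotheses of [1].

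Our aim is a simpler proof of the four theorems of [1]. When $H$ is nonsingular, $q$ can replace $p$ as a variable, and the cone constraints no longer involve $u$. At a point with $p=0$, the function $\Phi$ is stationary in $u$. Hence $u$ can be moved to preserve $G_k\ge0$ without changing $\Phi$ to first order. This gives Lemma 1, after which each theorem only requires a few lines showing that $p=0$. Beyond calculus and linear algebra, these proofs use only the identity $C^{**}=C$.

The ingredients have classical antecedents. Taking a gradient as a variable is the idea of the Legendre transformation, used in duality theory by Dennis [6]. A nonsingular Hessian is already the key assumption in the converse theorems of Huard [7] and Mangasarian [8].

## 2. Notations and preliminaries

The polar of a cone $C$ is $C^*=\{z: z^tx\le0\text{ for all }x\in C\}$. A nonempty closed convex cone satisfies $C^{**}=C$ [9, Theorem 14.1].

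Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are nonempty closed convex cones; their interiors may be empty. The functions $f:S\to R$ and $g:S\to R^m$ are twice differentiable on an open set $S\supseteq C_1$. A bar denotes evaluation at the dual point $(\bar u,\bar y,\bar p)$ under discussion. Local solutions include global ones.

**Smoothness.** The Hessians are tacitly differentiable in [1]: their derivatives occur in all four proofs and in the statement of Theorem 1. We assume only that the Hessians of $f$ and of the components of $g$ are continuous at $\bar u$ and, in Theorem 1, that the derivative named in its hypothesis exists. The statements of Theorems 2–4 of [1] mention no third derivatives, and Remark 2 shows that they hold even without this continuity.

**Definition 1.** *Weak duality holds* for (ND$k$) if $f(x)\ge(\Phi-G_k)(u,y,p)$ whenever $x$ is feasible for (P) and $(u,y,p)$ is feasible for (ND$k$).

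This inequality is the conclusion of [12, Theorem $k$]. The optimality assertions of [1] assume the hypotheses of that theorem; we assume only the inequality.

**Definition 2.** The point $(\bar u,\bar y,\bar p)$ satisfies *condition* (I) if

$$\bar Av+\bar Bw=0\ \text{ and }\ v-w\in R\,\bar p\quad\Longrightarrow\quad v=w=0 .$$

Theorems 2 and 3 of [1] assume that the $2n$ rows of $\bar A$ and $\bar B$ are linearly independent. That is the same implication without the restriction on $v-w$, so it implies (I). However, $2n$ vectors in $R^n$ are never independent. We therefore use (I), which can be satisfied (Remark 1) and which covers the only uses of independence in [1], at its equations (14) and (30).

## 3. Second order converse duality

Suppose that $\bar H$ is nonsingular. Near $(\bar u,\bar y)$, both $H$ and $H^{-1}$ are then bounded, and we may prescribe $\xi=(u,y,q)$ freely by setting

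$$p=H^{-1}(q-\nabla L). \tag{1}$$

**Lemma 1.** *Let $(\bar u,\bar y,\bar p)$ be a local solution of* (ND$k$) *with $\bar H$ nonsingular and $\bar p=0$. For $k=2,3,4$ assume, respectively,*

$$\nabla f(\bar u)\ne0,\qquad \nabla\bar y^tg(\bar u)\ne0,\qquad \bar q\ne0 .$$

*Then $\bar u$ is feasible for* (P) *and the dual objective value is $f(\bar u)$. If weak duality holds, $\bar u$ solves* (P).

*Proof.* Use the variables $\xi$. Since $\bar q=\nabla L(\bar u,\bar y)$, formula (1) gives $p=O(|\xi-\bar\xi|)$. The terms $p^tHp$ and $p^tBp$ therefore have derivative zero at $\bar\xi$. Thus $\Phi,G_2,G_3,G_4$ are differentiable at $\bar\xi$, and their gradients with respect to $u$ are, in this order,

$$0,\qquad -\nabla f(\bar u),\qquad \nabla\bar y^tg(\bar u),\qquad -\bar q. \tag{2}$$

Take $y\in C_2$, $q\in-C_1^*$ and $d\in R^n$, and consider the segment

$$\bar\xi+s\,(d,\ y-\bar y,\ q-\bar q),\qquad s\ge0\text{ small}.$$

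The cone constraints hold along it by convexity. The slope of $\Phi$ at $s=0$ is

$$c=(y-\bar y)^tg(\bar u)-\bar u^t(q-\bar q),$$

whatever $d$ is. Suppose that $c>0$. If $k=1$, take $d=0$. If $k>1$, use (2) to choose $d$ so that $G_k$ has slope $c/2$. In either case a short step keeps $G_k\ge0$ and increases $\Phi-G_k$, contrary to local optimality. Hence

$$(y-\bar y)^tg(\bar u)\le\bar u^t(q-\bar q)\qquad\text{for all }y\in C_2,\ q\in-C_1^*. \tag{3}$$

Putting $(y,q)=(\bar y+\eta,\bar q)$ with $\eta\in C_2$ gives $g(\bar u)\in C_2^*$. Putting $(y,q)=(\bar y,\bar q-z)$ with $z\in C_1^*$ gives $\bar u\in C_1^{**}=C_1$. So $\bar u$ is feasible, and (3) at $(y,q)=(0,0)$ yields

$$0\le\bar u^t\bar q\le\bar y^tg(\bar u)\le0 .$$

Both products vanish, so $\bar\Phi=f(\bar u)$ and $\bar G_k=0$. Weak duality then says that $f(x)\ge f(\bar u)$ for every feasible $x$. ∎

The following theorems are numbered as in [1].

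**Theorem 1** (Converse duality). *Suppose that a local solution $(\bar u,\bar y,\bar p)$ of* (ND1) *satisfies*

- (i) *$\bar H$ is nonsingular;*
- (ii) *if the vector $\bar p^t\nabla\big(H(u,\bar y)\bar p\big)$ vanishes at $u=\bar u$, then $\bar p=0$.*

*Then $\bar u$ is feasible for* (P) *and the dual objective value is $f(\bar u)$. If weak duality holds, $\bar u$ solves* (P).

*Proof.* Fix $y=\bar y$ and $q=\bar q$, let $u$ vary near $\bar u$, and define $p$ by (1). All these points are feasible, and

$$p-\bar p=H^{-1}(\bar q-\nabla L-H\bar p)=O(|u-\bar u|).$$

So $\Phi$, as a function of $u$, has an unconstrained local maximum at $\bar u$. Completing the square and using $Hp=\bar q-\nabla L$, we get

$$\Phi=\big[L+\bar p^t\nabla L-(u+\bar p)^t\bar q\big]+\tfrac12\bar p^tH\bar p-\tfrac12(p-\bar p)^tH(p-\bar p).$$

At $\bar u$, the bracket has gradient $\nabla L(\bar u,\bar y)+\bar H\bar p-\bar q=0$, and the last term is $O(|u-\bar u|^2)$. Hence the gradient of $\bar p^tH\bar p$ vanishes at $\bar u$. This gradient is the vector in (ii), so $\bar p=0$ and Lemma 1 applies. ∎

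In [1], the next two theorems also carry a definiteness and sign hypothesis, which is not needed.

**Theorem 2** (Converse duality). *Suppose that a local solution $(\bar u,\bar y,\bar p)$ of* (ND2) *satisfies* (I) *and $\nabla f(\bar u)\ne0$. Then $\bar u$ is feasible for* (P) *and the dual objective value is $f(\bar u)$. If weak duality holds, $\bar u$ solves* (P).

*Proof.* Taking $v=w$ in (I) shows that $\bar H$ is nonsingular. Now take $w=-\bar H^{-1}\bar A\bar p$ and $v=w+\bar p$. Then $\bar Av+\bar Bw=\bar Hw+\bar A\bar p=0$, so (I) gives $\bar p=v-w=0$. Lemma 1 applies. ∎

**Theorem 3** (Converse duality). *Suppose that a local solution $(\bar u,\bar y,\bar p)$ of* (ND3) *satisfies* (I) *and $\nabla\bar y^tg(\bar u)\ne0$. Then $\bar u$ is feasible for* (P) *and the dual objective value is $f(\bar u)$. If weak duality holds, $\bar u$ solves* (P).

*Proof.* As just shown, (I) implies that $\bar H$ is nonsingular and $\bar p=0$. Lemma 1 applies. ∎

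**Theorem 4** (Converse duality). *Suppose that a local solution $(\bar u,\bar y,\bar p)$ of* (ND4) *satisfies*

- (i) *either $\bar H$ is positive definite and $\bar p^t\nabla L(\bar u,\bar y)\ge0$, or $\bar H$ is negative definite and $\bar p^t\nabla L(\bar u,\bar y)\le0$;*
- (ii) *$\bar q\ne0$.*

*Then $\bar u$ is feasible for* (P) *and the dual objective value is $f(\bar u)$. If weak duality holds, $\bar u$ solves* (P).

*Proof.* Fix $u=\bar u$ and $y=\bar y$, and put $p=\bar p+s\bar H^{-1}\bar q$. Then $q=(1+s)\bar q$, so the point is feasible for $|s|<1$. The objective $L-\frac12p^tHp$ has derivative $-\bar p^t\bar q$ at $s=0$. Hence

$$0=\bar p^t\bar q=\bar p^t\nabla L(\bar u,\bar y)+\bar p^t\bar H\bar p .$$

By (i), this forces $\bar p=0$. Lemma 1 applies. ∎

The two remarks below concern the hypotheses and are not used in the proofs above.

**Remark 1** (Condition (I)). Condition (I) holds exactly when $\bar H$ is nonsingular and $\bar p=0$. One direction was proved above and the other is immediate. The following examples show that the hypotheses of Theorems 2 and 3 can be met, and that nonsingularity cannot replace independence in [1]. Take $n=m=1$, $C_1=R$ and $C_2=R_+$. Feasibility then forces $q=0$, and (ND2) coincides with (ND3).

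(a) Let $f(u)=u^2/2$ and $g(u)=1-u$. The dual maximizes $(u^2-p^2)/2$ subject to $y=u+p\ge0$ and $y(1-u)\ge0$. The point $(1,1,0)$ is a local solution satisfying (I) and both gradient conditions.

(b) Let $f(u)=e^u$ and $g(u)=-e^{-u}$. The dual maximizes $e^u(1-p^2/2)$ subject to

$$e^u(1+p)+ye^{-u}(1-p)=0,\qquad y(p^2-2)\ge0,\qquad y\ge0 .$$

Its objective is nonpositive at feasible points with $y>0$. The feasible points $(0,\,3\pm2\sqrt2,\,\pm\sqrt2)$ are therefore local solutions, with value $0\ne f(0)$. At both, $\bar A$, $\bar B$ and $\bar H$ are nonsingular. Hypotheses (i) and (iii) of [1, Theorem 2] hold for the upper signs, and those of [1, Theorem 3] hold for the lower signs.

**Remark 2** (Discontinuous Hessians). Theorems 2 and 3 as printed in [1] are vacuous, so they need no continuity. Theorem 4 also holds when $f$ and $g$ are merely twice differentiable, by the following additional argument.

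The proof that $\bar p=0$ keeps $u$ fixed and is unaffected. Varying $y$ with $u=\bar u$ and $q=\bar q$ leaves $G_4$ constant and gives (3) for $q=\bar q$. Hence $g(\bar u)\in C_2^*$ and $\bar y^tg(\bar u)=0$, and the dual value is $f(\bar u)$.

It remains to exclude $c=\bar u^tz>0$ with $z\in C_1^*$. Since $\bar q^t\bar H^{-1}\bar q\ne0$, there is $r\in R$ such that $d=\bar H^{-1}(r\bar q-z)$ satisfies $\bar q^td=c/2$. For small $s>0$, put $q_s=(1+rs)\bar q-sz\in-C_1^*$. The continuous map

$$u\longmapsto u-\bar H^{-1}\big(\nabla L(u,\bar y)-q_s\big)=\bar u+sd+o(|u-\bar u|)$$

sends the closed ball of radius $(|d|+1)s$ about $\bar u$ into itself. By Brouwer's theorem it has a fixed point $u_s=\bar u+sd+o(s)$, and $\nabla L(u_s,\bar y)=q_s$. Moreover,

$$u_s^tq_s=(1+rs)\bar u^t\bar q-\tfrac12cs+o(s)<0,\qquad L(u_s,\bar y)=L(\bar u,\bar y)+\tfrac12cs+o(s).$$

Thus $(u_s,\bar y,0)$ is feasible and has a larger objective value, a contradiction.

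## Conclusion

The four converse duality theorems of [1] follow from the single inequality (3), obtained by differentiating along a segment in the variables $(u,y,q)$. Their separate hypotheses serve three purposes: they make the change of variables possible, they force $\bar p=0$, and they allow $u$ to control the constraint $G_k\ge0$.
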